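# An infinite hierarchy of rule widths in extended multi-adjoint logic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a rule of an extended multi-adjoint logic program is the number of order-preserving arguments of its body. In classical normal programs, auxiliary symbols reduce every width to at most two. We show that extended multi-adjoint programs admit no such normal form. For every $k\ge4$ there is a non-expansive aggregator of $k$ arguments on $[0,1]$ whose rule cannot be replaced by finitely many rules of width less than $k$, if the replacement must preserve stable models one-to-one in every program. The replacing rules may use auxiliary symbols, recursion, constraints, any number of order-reversing arguments and discontinuous operators. On $[0,1]^d$ with $d\ge2$, and on the lattice of subintervals of $[0,1]$, the same holds for every $k\ge2$. On $[0,1]$, width two does suffice if the correspondence of stable models may be many-to-one, or if a continuous aggregator only has to be approximated. The case $k=3$ on $[0,1]$ is left open.

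## 1. Introduction

Multi-adjoint logic programming [12] asks very little of the operators in the body of a rule, and this generality was kept when a negation was added [3]. Cornejo, Lobo and Medina [4] went further with extended multi-adjoint logic programs (EMALPs). These admit constraints, and their bodies are arbitrary mappings that preserve the order in some arguments and reverse it in the others. The semantics has recently been reconstructed within approximation fixpoint theory [10].

Following Janssen et al. [9], the paper [4] simplifies these programs by two translations. The first removes constraints. The second uses an involutive negation to produce a normal program. Both act rule by rule, introduce auxiliary symbols and preserve stable models one-to-one. Neither makes a body shorter. It is remarked in [4] that aggregators can be obtained by composing conjunctors, disjunctors and negations, and a body given in that way is easy to cut into pieces. This suggests a question: *is there a third translation of the same kind, which makes all bodies short?*

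In related settings the answer is affirmative. Janhunen [8] classified classical normal programs by the number of positive body atoms, and showed that this hierarchy stops at two under faithful and modular translations. Fuzzy programs with Gödel and Łukasiewicz connectives can be rewritten with at most one connective in each body [1]. For general aggregators one may think of Kolmogorov's theorem [11], which writes every continuous function on a cube in terms of addition and unary functions. However, those unary functions need not be monotone. Hrubeš [6] asked whether every monotone function is a composition of monotone functions of two variables. The problem was taken up in [5], and Hrubeš and Pudlák [7] gave a simulation whose size grows with the domain.

Our question goes beyond compositions, since a program can also use recursion and negation. The difference is substantial. With recursion, $k+1$ rules with at most two body symbols reproduce any aggregator on $[0,1]^k$ at any finite set of inputs (Proposition 15). Hence no argument that inspects finitely many inputs can exclude a program with that many rules.

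We prove that the answer is nevertheless negative. Call *width* the number of order-preserving arguments of a body. For every $k\ge4$, some non-expansive aggregator of $k$ arguments on $[0,1]$ gives a rule that no finite program of width less than $k$ can replace, in all contexts and with a one-to-one correspondence of stable models. For $[0,1]^d$ with $d\geq 2$, and for interval-valued programs, this holds for every $k\ge2$ (Theorem 12). As compositions are programs without recursion, a negative answer to the question of Hrubeš is a special case.

The proof examines how a least model reacts to an arbitrarily small increase of its inputs, and then applies a canonical Ramsey theorem for point sets. The term "selective" in that theorem is taken from Nešetřil and Rödl [13]. Its closest geometric predecessors concern finitely many colours: Trotter and Wang [15] found graphs of large chromatic number whose incidence posets have dimension at most four, and Chen, Pach, Szegedy and Tardos [2] studied colourings of random points with respect to axis-parallel rectangles. From [2] we borrow the idea of revealing a random point set one scale at a time.

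Section 2 recalls the framework. Section 3 defines the simulation of a rule and reduces it to a property of positive programs. The Ramsey theorem is proved in Section 4, and the hierarchy in Section 5. Section 6 shows what becomes possible under weaker requirements, and Section 7 contains conclusions and open problems.

## 2. Extended multi-adjoint logic programming

We fix a complete lattice $(L,\preceq)$ with bottom $\bot$ and top $\top$. It carries adjoint pairs $(\&_i,\leftarrow_i)$, and $\top$ is the identity of each $\&_i$. The following notions come from [4].

**Definition 1.** An *extended aggregator* is a mapping $@^e\colon L^n\to L$ that is order-preserving in its first $m$ arguments and order-reversing in the others. It is an *aggregator* if $m=n$. An *EMALP* is a finite set of rules
$$\langle l\leftarrow_i @^e[p_1,\dots,p_m;p_{m+1},\dots,p_n];\ \vartheta\rangle ,$$
where $p_1,\dots,p_n$ are distinct propositional symbols and $\vartheta\in L$. The head $l$ is a propositional symbol or an element of $L$. In the latter case $\vartheta=\top$ and the rule is a *constraint*.

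An interpretation $I$ assigns elements of $L$ to symbols. It is extended to bodies in the usual way, and $I(c)=c$ for $c\in L$. By the adjoint property, $I$ satisfies a rule with body $\mathcal B$ exactly when $\vartheta\mathbin{\&_i}I(\mathcal B)\preceq I(l)$. We allow all extended aggregators, so the weight can be absorbed into the body. We therefore write rules as $l\leftarrow\mathcal B$, meaning $I(\mathcal B)\preceq I(l)$. A *fact* is a rule $p\leftarrow c$ with $c\in L$.

**Definition 2.** The *reduct* $\mathbb P_M$ of an EMALP $\mathbb P$ is obtained by replacing each symbol in an order-reversing argument by its value under $M$. The interpretation $M$ is a *stable model* of $\mathbb P$ if it is the least model of $\mathbb P_M$.

A program is *positive* if it has neither constraints nor order-reversing arguments. Such a program has a least model, which is reached by transfinite iteration of its immediate consequence operator. This model is its only stable model, and it grows when the values in the facts grow. A symbol that heads no rule takes the value $\bot$ in it, so we may freely add symbols to the domain of the interpretations.

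If an interpretation satisfies a constraint of a reduct, then so does every smaller interpretation. Consequently, $M$ is the least model of a reduct if and only if it is the least model of the rules that are not constraints and it satisfies the constraints.

## 3. Simulating a rule by a program

This section makes our question precise. The first notion measures the length of a body.

**Definition 3.** The *width* of the rule in Definition 1 is $m$. The width of a program is the largest width of its rules.

Order-reversing arguments are not counted, which only strengthens a lower bound. The next notion is modelled on the translations of [4] and on the faithful modular translations of [8].

**Definition 4.** Let $\rho$ be a rule and $\mathbb Q$ an EMALP. The symbols of $\mathbb Q$ that do not occur in $\rho$ are called *auxiliary*. A *context* is an EMALP without auxiliary symbols.

1. $\mathbb Q$ *simulates* $\rho$ if, for every context $\mathbb C$, the stable models of $\{\rho\}\cup\mathbb C$ are exactly the restrictions to the non-auxiliary symbols of the stable models of $\mathbb Q\cup\mathbb C$.
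2. The simulation is *faithful* if, in addition, distinct stable models of $\mathbb Q\cup\mathbb C$ always have distinct restrictions.

**Example 5.** On $[0,1]$, the rule $p\leftarrow(q_1\mathbin{\&_{\rm P}}q_2)\mathbin{\&_{\text Ł}}(q_3\mathbin{\&_{\rm G}}q_4)$ has width four. It is faithfully simulated by the following program of width two:
$$u\leftarrow q_1\mathbin{\&_{\rm P}}q_2,\qquad w\leftarrow q_3\mathbin{\&_{\rm G}}q_4,\qquad p\leftarrow u\mathbin{\&_{\text Ł}}w .$$

The program in this example computes the body as a function of its arguments. We will see that every faithful simulation conceals a program of this sort, possibly a recursive one.

**Definition 6.** Let $\mathbb D$ be a positive program and let $q_1,\dots,q_k,p$ be distinct symbols. For $x\in L^k$, let $I_x$ be the least model of $\mathbb D\cup\{q_i\leftarrow x_i\mid 1\le i\le k\}$. We say that $\mathbb D$ *defines* the aggregator $@\colon L^k\to L$ if $I_x(q_i)=x_i$ for all $i$ and $I_x(p)=@(x)$, for every $x\in L^k$.

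The proof below uses the order-preserving mappings $f_c$ of [4], given by $f_c(x)=\bot$ if $x\preceq c$ and $f_c(x)=\top$ otherwise.

**Proposition 7.** *Let $\rho$ be the rule $p\leftarrow@[q_1,\dots,q_k]$, where $@$ is an aggregator and $p\notin\{q_1,\dots,q_k\}$. If $\mathbb Q$ faithfully simulates $\rho$, then $@$ is defined by a positive program whose width and number of rules are at most those of $\mathbb Q$.*

*Proof.* Let $\Pi=\{p,q_1,\dots,q_k\}$, let $Y$ assign $\top$ to every symbol of $\Pi$, and let $\mathbb C^0=\{w\leftarrow\top\mid w\in\Pi\}$. The only stable model of $\{\rho\}\cup\mathbb C^0$ is $Y$. By faithfulness, $\mathbb Q\cup\mathbb C^0$ has exactly one stable model $M$, and $M$ extends $Y$. Let $\mathbb D$ be $\mathbb Q_M$ without its constraints. Note that $M$ satisfies those constraints.

We claim that, for every positive context $\mathbb C$ with symbols in $\Pi$,
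$$Y\text{ is the least model of }\{\rho\}\cup\mathbb C\iff M\text{ is the least model of }\mathbb D\cup\mathbb C. \tag{1}$$
The right-hand side says that $M$ is a stable model of $\mathbb Q\cup\mathbb C$, so it implies the left-hand side. Conversely, the left-hand side gives a stable model $M'$ of $\mathbb Q\cup\mathbb C$ that extends $Y$. Every model of $\mathbb Q_{M'}\cup\mathbb C^0$ extends $Y$, hence satisfies $\mathbb C$, hence lies above $M'$. Therefore $M'$ is a stable model of $\mathbb Q\cup\mathbb C^0$. Thus $M'=M$, and (1) follows.

Now take $N\colon\Pi\to L$ with $N\ne Y$, and consider the context
$$\mathbb C^N=\{w\leftarrow N(w)\mid w\in\Pi\}\cup\{w\leftarrow f_{N(u)}(u)\mid u,w\in\Pi\}.$$
Its models on $\Pi$ are exactly $N$ and $Y$. So $Y$ is the least model of $\{\rho\}\cup\mathbb C^N$ if and only if $N$ violates $\rho$. Since $M$ is the least model of $\mathbb D\cup\mathbb C^0$, it is the least model of $\mathbb D\cup\mathbb C^N$ if and only if no model of $\mathbb D$ extends $N$. By (1), $N$ satisfies $\rho$ if and only if it extends to a model of $\mathbb D$. This equivalence also holds for $N=Y$.

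Given $x\in L^k$, the assignment $q_i\mapsto x_i$, $p\mapsto@(x)$ therefore extends to a model of $\mathbb D$. Hence $I_x(q_i)=x_i$ and $I_x(p)\preceq@(x)$. The restriction of $I_x$ to $\Pi$ satisfies $\rho$, so $I_x(p)=@(x)$. ∎

Only positive contexts with at most one symbol in each body were used. The lower bounds below thus hold even if Definition 4 is restricted to such contexts.

## 4. Constructing selective configurations

We now build the point sets from which our aggregators will be obtained. For a finite non-empty set $e\subset\mathbb R^n$, we write $e^\vee$ for its coordinatewise maximum. We put $[M]=\{1,\dots,M\}$.

**Definition 8.** A *configuration* in $\mathbb R^n$ is a pair $(V,E)$, where $V\subset\mathbb R^n$ and $E$ is a family of $n$-element subsets of $V$, such that for each $e\in E$:

- (C1) every $v\in V$ satisfies $v_i\ge e^\vee_i$ for some $i$;
- (C2) every coordinate is injective on $e$.

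The configuration is *$s$-selective* if, for any $s$ mappings with domain $V$, there is $e\in E$ on which each of them is either constant or injective.

Condition (C1) says that the open orthant below $e^\vee$ contains no point of $V$. The mappings in the definition may take any number of values.

**Theorem 9.** *For all $n\ge4$ and $s\ge1$ there is a finite $s$-selective configuration in $\mathbb R^n$.*

*Proof.* Given $s$ mappings on a set, colour each pair of elements by the set of mappings that take the same value on both. By Ramsey's theorem there is $M\ge n$ with the following property: for any $s$ mappings on a set of size $M$, some $n$-element subset makes each of them constant or injective. Put $\theta=1/M!$ and choose integers
$$K>\frac{sn^2}{\theta},\qquad T>\frac{8Ms\ln K}{\theta}.$$
Let $N=M^T$ and $V=[N]$.

*Step 1: random words.* We assign to each $v\in V$ a word in $[M]^T$, one letter at each stage. At the start of stage $\ell$, the elements that share their first $\ell-1$ letters form a *strip*, of size $M^{T-\ell+1}$. List each strip in increasing order and cut the list into *blocks* of $M$ consecutive entries. On each block, independently, choose the $\ell$-th letters as a uniformly random bijection onto $[M]$.

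Each strip then splits into $M$ strips of equal size, and after stage $T$ all the words are distinct. The total number of blocks over all stages is $b=TN/M$.

For a block $B$ of stage $\ell$, let $e(B)$ consist of the $n$ elements of $B$ whose $\ell$-th letter is at most $n$. Call $B$ *admissible* if the smallest element of $e(B)$ has $\ell$-th letter $2$ and the largest has $\ell$-th letter $3$. Let
$$E=\{e(B)\mid B\text{ is admissible}\}.$$

*Step 2: coordinates.* Let $<_n$ be the usual order of $[M]$ and let $<_1$ be its reverse. For $4\le i<n$, let $<_i$ be any linear order of $[M]$ with largest element $i$. We regard $v\in V$ as a point of $\mathbb R^n$ as follows. Its second coordinate is $-v$ and its third coordinate is $v$. For $i\notin\{2,3\}$, its $i$-th coordinate is the rank of its word in the lexicographic order induced by $<_i$.

All coordinates are injective on $V$, which gives (C2). To check (C1), let $B$ be an admissible block of stage $\ell$ and let $v\in V$.

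- If $v\in e(B)$ and its $\ell$-th letter is $i$, then $v$ has the largest $i$-th coordinate in $e(B)$. For $i\in\{2,3\}$ this is admissibility. For the other $i$, the elements of $B$ share their first $\ell-1$ letters, and $i$ is the $<_i$-largest element of $[n]$.
- If $v\in B\setminus e(B)$, its $\ell$-th letter exceeds $n$. So $v$ is above all of $e(B)$ in coordinate $n$.
- If $v$ lies in the strip of $B$ but not in $B$, it precedes or follows all of $B$. So it is above all of $e(B)$ in coordinate $2$ or $3$.
- If $v$ lies outside that strip, its word differs from the common prefix of $B$ before position $\ell$. So it is above all of $e(B)$ in coordinate $1$ or $n$.

Hence every outcome of Step 1 yields a configuration.

*Step 3: mappings with $K$ values.* Fix a tuple $h=(h_1,\dots,h_s)$ of mappings $V\to[K]$. Call $B$ *good for $h$* if it is admissible and every $h_j$ is constant or injective on $e(B)$.

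Reveal the bijections one block at a time, stage by stage. When the turn of $B$ comes, the set $B$ is already determined. It has an $n$-element subset on which every $h_j$ is constant or injective, and at least one of the $M!$ bijections makes this subset equal to $e(B)$ and makes $B$ admissible. So $B$ is good with conditional probability at least $\theta$.

The number of good blocks therefore stochastically dominates a binomial variable with parameters $b$ and $\theta$. By Chernoff's bound, it is at most $\theta b/2$ with probability at most $\exp(-\theta b/8)$. The number of tuples $h$ is $K^{sN}$, which is less than $\exp(\theta b/8)$ by the choice of $T$. Consequently, in some outcome every tuple $h$ has more than $\theta b/2$ good blocks. We fix such an outcome.

*Step 4: arbitrary mappings.* Let $y_1,\dots,y_s$ be mappings with domain $V$. For each $j$, send the values of $y_j$ to independent uniformly random elements of $[K]$, and let $h_j\colon V\to[K]$ be the composite mapping. Call $B$ *spoiled* if, for some $j$, two elements of $e(B)$ have different values under $y_j$ but the same value under $h_j$.

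Each block is spoiled with probability at most $s\binom n2/K<\theta/2$. So for some choice of $h$, fewer than $\theta b/2$ blocks are spoiled. By Step 3, some block $B$ is then good for $h$ and not spoiled. On $e(B)$, the mappings $y_j$ and $h_j$ identify the same pairs. Thus every $y_j$ is constant or injective on $e(B)\in E$. ∎

These configurations can be assembled into a single one.

**Corollary 10.** *For $n\ge4$ there is a countable configuration contained in $[0,\frac12]^n$ that is $s$-selective for every $s$.*

*Proof.* For each $s\geq1$, take a finite $s$-selective configuration $(V_s,E_s)$. Definition 8 is unaffected by strictly increasing changes of the coordinates. So we may assume that $V_s\subset[0,\frac12]^n$, that its first coordinates lie in $(2^{-s-1},2^{-s})$, and that its second coordinates lie in $(\frac12-2^{-s},\frac12-2^{-s-1})$.

A point of $V_{s'}$ is above all of $V_s$ in the first coordinate if $s'<s$, and in the second coordinate if $s'>s$. Hence $(\bigcup_s V_s,\bigcup_s E_s)$ satisfies (C1). It inherits (C2) and selectivity. ∎

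## 5. Aggregators that cannot be translated into narrower rules

Given a configuration $(V,E)$ with $\varnothing\neq V\subset[0,\frac12]^n$, define $F_V\colon[0,1]^n\to[0,1]$ by
$$F_V(x)=\sup_{v\in V}\ \min_{1\le i\le n}\ \max\{0,x_i-v_i\}.$$
This mapping is an aggregator, and it is non-expansive for the maximum norm. Write $\mathbf 1=(1,\dots,1)$. For $v\in e\in E$ and $t\in[0,\frac12]$ we have
$$F_V(v+t\mathbf 1)=F_V(e^\vee+t\mathbf 1)=t. \tag{2}$$
Indeed, the first value is at least $t$ by definition, it is at most the second by monotonicity, and the second is at most $t$ by (C1).

So the value of $F_V$ responds to every increase of $t$, but it does not change when we move from $v+t\mathbf 1$ up to $e^\vee+t\mathbf 1$. The next result shows that a program with few narrow rules cannot have both properties.

**Theorem 11.** *Let $n\ge4$, $R\ge1$ and $s=Rn+n+1+R\cdot R!$. Let $(V,E)$ be a countable $s$-selective configuration contained in $[0,\frac12]^n$. Then no positive program on $[0,1]$ with at most $R$ rules and width less than $n$ defines $F_V$.*

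*Proof.* Suppose that $\mathbb D$ is such a program, with least models $I_x$ as in Definition 6. It involves at most $Rn+n+1$ symbols. Let $W=\bigcup E$. For $v\in W$ and $\tau\in[0,\frac12]$, write $I^v_\tau=I_{v+\tau\mathbf 1}$. By (2), $I^v_\tau(p)=\tau$.

For each $v\in W$ and each symbol $w$, the function $\tau\mapsto I^v_\tau(w)$ is non-decreasing, so it has only countably many discontinuities. There are countably many such functions. We fix $t\in(0,\frac12)$ at which all of them are continuous.

*Step 1: tracing an increase of the inputs.* Fix $v\in W$. Let $A$ be a set of symbols containing $q_1,\dots,q_n$. For $\tau\in(t,\frac12]$, let $H^{v,A}_\tau$ be the interpretation that agrees with $I^v_\tau$ on $A$ and with $I^v_t$ elsewhere. Say that a rule $w\leftarrow\mathcal B$ of $\mathbb D$ is *triggered by $A$ at $v$* if $w\notin A$ and
$$H^{v,A}_\tau(\mathcal B)>I^v_t(w)\qquad\text{for all }\tau\in(t,\tfrac12].$$

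We claim that some rule is triggered whenever $p\notin A$. Suppose not. The left-hand side is non-decreasing in $\tau$ and there are finitely many rules. So there is a single $\tau>t$ for which $H^{v,A}_\tau$ satisfies all the rules with head outside $A$. It also satisfies every rule $w\leftarrow\mathcal B$ with $w\in A$, because
$$H^{v,A}_\tau(\mathcal B)\le I^v_\tau(\mathcal B)\le I^v_\tau(w)=H^{v,A}_\tau(w).$$
It satisfies the facts $q_i\leftarrow v_i+\tau$ as well. Hence it lies above the least model $I^v_\tau$. Evaluating at $p$ gives $\tau\le t$, a contradiction.

Applying the claim repeatedly, we obtain a sequence $\sigma(v)=(r_1,\dots,r_m)$ of rules with distinct heads $w_1,\dots,w_m$, where $w_m=p$, such that each $r_j$ is triggered at $v$ by
$$A_{j-1}=\{q_1,\dots,q_n,w_1,\dots,w_{j-1}\}.$$
There are at most $R\cdot R!$ possible sequences.

*Step 2: selecting a member of $E$.* Consider the following mappings on $W$, extended arbitrarily to $V$:

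- for each symbol $w$, the mapping $v\mapsto I^v_t(w)$;
- for each possible sequence, the indicator function of the set of $v$ for which $\sigma(v)$ is that sequence.

There are at most $s$ of them, so each is constant or injective on some common $e\in E$. An indicator function cannot be injective on $n\ge4$ points. Hence all $v\in e$ have the same sequence $(r_1,\dots,r_m)$.

Let $J=I_{e^\vee+t\mathbf 1}$. Then $I^v_t\le J$ for every $v\in e$. Call a symbol $w$ *tight* if $I^v_t(w)=J(w)$ for all $v\in e$. We record three facts.

- (a) The symbol $p$ is tight, by (2).
- (b) No $q_i$ is tight, by (C2).
- (c) If $I^v_t(w)=J(w)$ for two distinct $v\in e$, then $w$ is tight. Indeed, $v\mapsto I^v_t(w)$ is then not injective on $e$, so it is constant.

*Step 3: the first tight head.* By (a), there is a least $j$ such that $w_j$ is tight. Let $r_j$ be the rule $w_j\leftarrow\mathcal B$.

We claim that, for each $v\in e$, some symbol $u\in A_{j-1}$ occurring in $\mathcal B$ satisfies $I^v_t(u)=J(u)$. Otherwise $I^v_t(u)<J(u)$ for all these symbols. By continuity at $t$, there is $\tau>t$ such that $I^v_\tau(u)\le J(u)$ for all of them. Every other symbol $u$ of $\mathcal B$ has the value $I^v_t(u)\le J(u)$ under $H^{v,A_{j-1}}_\tau$. Since $J$ is a model of $\mathbb D$ and $w_j$ is tight,
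$$H^{v,A_{j-1}}_\tau(\mathcal B)\le J(\mathcal B)\le J(w_j)=I^v_t(w_j).$$
This is impossible, because $r_j$ is triggered by $A_{j-1}$ at $v$. The claim is proved.

Finally, $e$ has $n$ elements and $\mathcal B$ has fewer than $n$ symbols. So the same symbol $u\in A_{j-1}$ serves two elements of $e$. By (c), $u$ is tight. This contradicts either (b) or the minimality of $j$. ∎

We can now state the main result. It concerns subsets $L\subseteq[0,1]^d$ that have non-empty interior and are closed under arbitrary coordinatewise infima, including the empty infimum $\mathbf 1$. Such a set is a complete lattice under the coordinatewise order. Examples are $[0,1]^d$ itself and the lattice of subintervals $\{(x,y)\in[0,1]^2\mid x\le y\}$.

**Theorem 12.** *Let $L\subseteq[0,1]^d$ have non-empty interior and be closed under arbitrary coordinatewise infima. Let $k\ge2$ and $kd\ge4$. Then there is an aggregator $@\colon L^k\to L$, non-expansive for the maximum norm, such that every EMALP that faithfully simulates*
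$$p\leftarrow@[q_1,\dots,q_k]$$
*contains a rule of width at least $k$.*

*Proof.* Put $n=kd$ and let $F=F_V$, where $(V,E)$ is given by Corollary 10. By Theorem 11, no positive program on $[0,1]$ of width less than $n$ defines $F$. For $L=[0,1]$, the result follows from Proposition 7 with $@=F$.

In general, choose $a\in L$ and $\varepsilon>0$ with $a+[0,\varepsilon]^d\subseteq L$. Let $\kappa(\xi)=\min\{1,\max\{0,\xi\}\}$. For $x\in L^k$, let $\tilde x\in[0,1]^n$ have the coordinates $\kappa((x_{i,l}-a_l)/\varepsilon)$, for $i\in[k]$ and $l\in[d]$. Define
$$@(x)=a+\varepsilon F(\tilde x)\mathbf 1 .$$
This is a non-expansive aggregator on $L$. If its rule had a faithful simulation of width less than $k$, Proposition 7 would give a positive program $\mathbb D$ on $L$, of width less than $k$, that defines $@$.

We rewrite $\mathbb D$ as a program on $[0,1]$. For $z\in[0,1]^d$, let $\operatorname{cl}(z)$ be the least element of $L$ above $z$. Replace each symbol $w$ by a tuple of symbols $\bar w=(w^1,\dots,w^d)$. For every $l\in[d]$, include the rules
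$$w^l\leftarrow\operatorname{cl}(\bar w)_l\qquad\text{and}\qquad w^l\leftarrow g(\operatorname{cl}(\bar u_1),\dots,\operatorname{cl}(\bar u_m))_l ,$$
the first for each symbol $w$, and the second for each rule $w\leftarrow g[u_1,\dots,u_m]$ of $\mathbb D$. The rules of the first kind force every tuple to take a value in $L$. So the models of the new program are exactly the models of $\mathbb D$, read coordinatewise.

Now add fresh input symbols $z_{i,l}$, a fresh output symbol $o$, and the rules
$$q_i^l\leftarrow a_l+\varepsilon z_{i,l},\qquad o\leftarrow\kappa\big((p^1-a_1)/\varepsilon\big).$$
For the input $\xi\in[0,1]^n$, the least model gives $\bar q_i$ the value $a+\varepsilon\xi_i\in L$. It therefore gives $\bar p$ the value $a+\varepsilon F(\xi)\mathbf 1$, and $o$ the value $F(\xi)$. Thus the resulting program defines $F$. Its width is at most $(k-1)d<n$, a contradiction. ∎

Hence the hierarchy of widths is strict at every level $k\ge4$ on $[0,1]$, and at every level $k\ge2$ for interval-valued programs. The rule that witnesses this is positive, so the conclusion applies equally to multi-adjoint normal programs.

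Finite configurations give bodies made of the usual connectives. These can be cut into pieces as in Example 5. However, whereas the removal of constraints in [4] adds no rules, here the number of rules needed is unbounded even for a fixed number of body symbols.

**Corollary 13.** *Let $L=[0,1]$ and $k\ge4$. For every $R\geq1$ there is a finite set $V$ of rational points of $[0,\frac12]^k$ such that every faithful simulation of*
$$p\leftarrow\max_{v\in V}\ \min_{1\le i\le k}\ \big(q_i\mathbin{\&_{\text Ł}}(1-v_i)\big)$$
*by a program of width less than $k$ has more than $R$ rules.*

*Proof.* Take the configuration of Theorem 9 for $n=k$ and the value of $s$ in Theorem 11, and rescale it to rational points of $[0,\frac12]^k$. The displayed body is $F_V$. Apply Proposition 7 and Theorem 11. ∎

**Remark 14.** A finite composition of monotone functions, each of fewer than $k$ variables, gives a positive program of width less than $k$, with one symbol for each subterm. Real intermediate values can first be brought into $[0,1]$ by an increasing change of scale. So, for $k\ge4$, the aggregator $F$ in the proof of Theorem 12 (with $d=1$) is not such a composition. In particular, the question in [6] has a negative answer.

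## 6. Translating rules under weaker requirements

Theorem 12 asks for an exact and one-to-one simulation. We now show, for $L=[0,1]$, that width two becomes sufficient when either requirement is relaxed. The first result also explains why the proof of Theorem 11 needed a continuum of inputs.

**Proposition 15.** *Let $@\colon[0,1]^k\to[0,1]$ be an aggregator and let $S\subset[0,1]^k$ be finite. Some positive program with $k+1$ rules and width at most two defines an aggregator $@'\ge@$ that agrees with $@$ on $S$. If $@$ is continuous, the bodies can be taken continuous and $@'$ arbitrarily close to $@$ in the uniform norm.*

*Proof.* List $S\cup\{\mathbf 1\}$ as $a^1,\dots,a^m$, with $a^m=\mathbf 1$ and $@(a^1)\le\dots\le@(a^m)$. Let $\gamma\colon[0,1]\to[0,1]^k$ run along the polygonal path through $0,a^1,0,a^2,\dots,0,a^m$. Let $\Lambda>0$ be a Lipschitz constant for its coordinates, and put $h(t)=\sup_{\tau\le t}@(\gamma(\tau))$. If $t_j$ is the time at which $\gamma$ reaches the vertex $a^j$, then $h(t_j)=@(a^j)$, since every earlier point of the path lies below one of $a^1,\dots,a^j$.

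Consider the rules
$$w\leftarrow\min\Big\{1,\ w+\tfrac1\Lambda\max\{0,\,q_i-\gamma_i(w)\}\Big\}\quad(1\le i\le k),\qquad p\leftarrow h(w).$$
Their bodies are order-preserving, by the choice of $\Lambda$. The values $x$ for the inputs and $t$ for $w$ satisfy the first $k$ rules exactly when $x\le\gamma(t)$. So the program defines
$$@'(x)=h\big(\min\{t\mid x\le\gamma(t)\}\big).$$
It follows that $@'\ge@$ and that $@'(a^j)\le h(t_j)=@(a^j)$.

If $@$ is continuous, then so is $h$. Take for $S$ a regular grid containing $\mathbf 1$. Then $@(x)\le@'(x)\le@(a)$, where $a$ is the least grid point above $x$. Uniform continuity of $@$ completes the proof. ∎

When faithfulness is dropped, a program can guess how the values of the body symbols will grow during the derivation.

**Proposition 16.** *For every aggregator $@\colon[0,1]^k\to[0,1]$, the rule $\rho\colon p\leftarrow@[q_1,\dots,q_k]$ is simulated, not necessarily faithfully, by an EMALP of width at most two. Its operators may be discontinuous.*

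*Proof.* Let $\Phi$ be the set of tuples $\varphi=(\varphi_1,\dots,\varphi_k)$ of order-preserving self-maps of $[0,1]$ such that $\min_i\varphi_i(x_i)\le@(x)$ for all $x$. This set is non-empty and has at most the cardinality of the continuum. Fix a surjection $c\mapsto\varphi^c$ from $[0,1]$ onto $\Phi$, and define the extended aggregators
$$G_i[x;y,z]=\begin{cases}1&\text{if }y+z<1,\\ \varphi^y_i(x)&\text{if }y+z=1,\\ 0&\text{if }y+z>1.\end{cases}$$
Let $\mathbb Q$ consist of the rules
$$y\leftarrow1-z,\qquad z\leftarrow1-y,\qquad n_i\leftarrow1-q_i\quad(1\le i\le k),$$
$$u_1\leftarrow G_1[q_1;y,z],\qquad u_i\leftarrow\min\{u_{i-1},G_i[q_i;y,z]\}\quad(2\le i\le k),\qquad p\leftarrow u_k,$$
together with the constraint
$$0\leftarrow\max\{0,\ @(1-n_1,\dots,1-n_k)-p\}.$$
All the arguments of the constraint are order-reversing, so $\mathbb Q$ has width at most two.

Let $\mathbb C$ be a context, and let $\rho_\varphi$ be the rule $p\leftarrow\min_i\varphi_i(q_i)$. In a stable model of $\mathbb Q\cup\mathbb C$, the symbols $y$ and $z$ take values $c$ and $1-c$, where the choice of $c$ is free. The rules for $u_1,\dots,u_k,p$ then act as $\rho_{\varphi^c}$, and the constraint checks $\rho$. Hence $N$ is the restriction of a stable model of $\mathbb Q\cup\mathbb C$ if and only if
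$$N\text{ satisfies }\rho,\text{ and is the least model of }\mathbb C_N\cup\{\rho_\varphi\}\text{ for some }\varphi\in\Phi. \tag{3}$$
Every model of $\rho$ is a model of $\rho_\varphi$. So (3) implies that $N$ is the least model of $\mathbb C_N\cup\{\rho\}$.

Conversely, suppose that $N$ is the least model of $\mathbb C_N\cup\{\rho\}$. Let $(N_\alpha)$ be the increasing transfinite iteration of the immediate consequence operator of this program, with the constraints omitted. It ends at $N$. The points $(N_\alpha(q_1),\dots,N_\alpha(q_k))$ form a chain $\Gamma$. With the convention $\sup\varnothing=0$, put
$$\varphi_i(\xi)=\sup\{@(a)\mid a\in\Gamma,\ a_i\le\xi\}.$$
For each $x$, the sets $\{a\in\Gamma\mid a_i\le x_i\}$ are initial segments of $\Gamma$, so they are nested. Therefore
$$\min_i\varphi_i(x_i)=\sup\{@(a)\mid a\in\Gamma,\ a\le x\}\le@(x),$$
with equality for $x\in\Gamma$. Thus $\varphi\in\Phi$, and replacing $\rho$ by $\rho_\varphi$ does not change the iteration. This gives (3). ∎

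## 7. Conclusions and future work

Constraints and multiple negations can be translated away from extended multi-adjoint programs [4]. We have shown that long bodies cannot, if the translation must replace a rule in every context and preserve stable models one-to-one. The hierarchy of widths is strict at every level $k\ge4$ on $[0,1]$, and at every level $k\ge2$ on the lattices of dimension $d\ge2$ covered by Theorem 12. In the classical case it stops at two [8].

Our aggregators are not strictly increasing. The proof depends on the equalities (2), and it gives no lower bound for strictly increasing aggregators.

The main case left open is $k=3$ on $[0,1]$: is every continuous ternary aggregator defined by a positive program of width two? The construction of Section 4 has no three-dimensional analogue. For a finite configuration in $\mathbb R^3$ with injective coordinates, the pairs contained in members of $E$ form a planar graph, by Schnyder's theorem [14]. The two binary digits of a proper four-colouring of that graph show that the configuration is not $2$-selective.

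A second problem is quantitative. The bodies in Corollary 13 can be simulated with $O(k|V|)$ rules of width two, whereas our lower bound grows very slowly with $|V|$. It would be interesting to determine the true order of growth.
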